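# Distance and Number of Extremal Flows in a Packet-Switched Computer Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—The routing method of Cantor and Gerla builds a multicommodity flow out of extremal flows. These are the vertices of the polytope of total channel flows that arise from shortest routes under positive arc lengths. We ask how far apart two extremal flows can be along the edges of this polytope, and how many such flows there are.

In any directed network with $n$ nodes, one shortest route matrix can be turned into any other by reversing one tie at a time, with at most $8(n-1)$ changes in each column. The intermediate lengths may be of any size, and capacities are disregarded. With $k$ destinations, two extremal flows are therefore at most $8k(n-1)$ edges apart, whatever the number of arcs. A ring requires $k(n-1)$ edges.

We also show that with $m$ arcs, $n\le m\le kn$, the largest possible number of extremal flows is $2^{\Theta(m\log(2kn/m))}$.

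## I. INTRODUCTION

Cantor and Gerla [1] describe a routing policy by the total flow in each channel. The possible totals form a polytope $F_a$, and their algorithm combines those vertices of $F_a$ in which all commodities follow shortest routes for one common assignment of lengths. They note that the number of these extremal flows is very large, but they do not study the polytope further.

We ask how many edges of $F_a$ must be traversed to pass from one extremal flow to another. In operational terms, the arc lengths are to be moved from an old assignment to a new one, and the routing tables should be rewritten as seldom as possible along the way. Gradual changes of lengths have been studied with the aim of avoiding transient loops or overloads [2], [3]. We know of no earlier study of this distance.

For a single destination the answer is classical: with $n$ nodes, one tree can be turned into another in $n-1$ pivots (see [4] for the shortest route polyhedron). With $k$ destinations the trees cannot be treated one after another, because they share their lengths. Indeed, $F_a$ is a Minkowski sum, and such a sum can have a much larger diameter than its terms [5]. Linear interpolation of the lengths may change a single route $n^{\Omega(\log n)}$ times [6]. Changing the $m$ lengths one at a time gives the bound $mk(n-1)$. The same bound follows, for unit requirements, from the general theorem on lattice polytopes [7].

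In this paper the factor $m$ is replaced by 8, and the resulting bound is shown to be optimal up to this constant. The method reduces an arbitrary routing to one described by an ear decomposition, and then connects any two such routings by a depth-first sweep.

We also estimate the number of extremal flows. For complete networks with all pairs communicating, Graham, Yao, and Yao [8] proved the bound $2^{O(n^2)}$. Cizma and Linial [9] obtained $2^{\Theta(n^2)}$ for undirected path systems. We determine the exponent, up to a constant factor, for all $k$ and all $m$ with $n\le m\le kn$.

Several ingredients are borrowed. Lowering a set of lengths by a common amount is the parametric problem of Karp and Orlin [10]. Doing so for the arcs that enter a growing set is the device of Edmonds' branching algorithm [11]. Fixing coordinates in lexicographic order is standard in diameter bounds [7], [12], and ear decompositions are classical [13]. The counting argument follows [8] in recovering routes from aggregate counts, and it samples nodes on long routes as in [14].

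## II. THE REROUTING PROBLEM

### A. Extremal Flows

Consider a directed network with $n$ nodes and $m$ arcs ($NN$ and $NA$ in [1]), without self-loops or parallel arcs. A *route* is a loopless directed path, identified when convenient with its incidence vector. A *pair* is an ordered pair $(s,t)$ of distinct nodes such that a route from $s$ to $t$ exists. Each pair has a requirement $r_{st}\ge0$, and $t$ is a *destination* if some $r_{st}$ is positive. The set of total flows is

$$F_a=\sum_{(s,t)} r_{st}\,\operatorname{conv}\{\text{routes from } s \text{ to } t\}. \tag{1}$$

Real arc lengths are *admissible* if every directed cycle has positive length. Opposite arcs need not have equal lengths. Adding $\pi(x)-\pi(y)$ to the length of every arc $(x,y)$ affects no comparison between routes with the same ends. It is well known that a suitable $\pi$ makes admissible lengths positive, so zero and negative lengths are only a convenience. Under admissible lengths, every shortest walk is a route, and every part of a shortest route is shortest.

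Admissible lengths are *regular* if each pair has exactly one shortest route. Regular lengths define a *shortest route matrix*, or simply a *matrix*, whose entry $RM(s,t)$ is the first arc of that route. Row $s$ is the routing table of node $s$, and column $t$ determines all routes to $t$.

Sending every requirement along its route gives an *extremal flow*. The extremal flows are exactly the vertices of $F_a$ that uniquely minimize a positive linear cost. In an acyclic network, these are all the vertices. In other networks $F_a$ may have further vertices, which correspond to lengths with a negative cycle and are not considered here.

### B. Switches

Two matrices differ by a *switch* if the following conditions hold.

1) For some admissible lengths, the shortest routes of each pair are precisely its routes under the two matrices.
2) There is a pair $(u,v)$ whose old route $P$ and new route $Q$ are distinct and share only the nodes $u$ and $v$. Every route that changes does so by replacing the subroute $P$ with $Q$.

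A switch therefore rewrites the table of only one node, namely $u$.

By (1), the face of $F_a$ that minimizes the lengths in condition 1) is a sum of points and of segments parallel to $Q-P$. Hence *the two extremal flows either coincide or are the ends of an edge of $F_a$*.

The rerouting problem is the following.

**Given:** two matrices of the same network.

**Find:** a sequence of switches leading from the first to the second, in which few entries change.

## III. DISCOUNTS

All our switches are produced by one operation. To *discount* a set $X$ of arcs by $c>0$ is to pass through the lengths

$$l_\tau=l-\tau\mathbf 1_X,\qquad 0\le\tau\le c.$$

**Fact 1:** Suppose that $l_0$ and $l_c$ are regular, and that for no $\tau\in[0,c]$ does a shortest route contain two arcs of $X$. Then the matrices of $l_0$ and $l_c$ are joined by a possibly empty sequence of switches in which each route changes at most once. A route that changes has no arc of $X$ before the change and one after it.

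**Proof:** Every $l_\tau$ is admissible, by convexity. The hypotheses and the two matrices survive a small perturbation of $l$, since there are finitely many routes and $[0,c]$ is compact. We may thus assume that the components of $l$ are linearly independent over the rationals.

Two distinct routes with the same number of arcs in $X$ are then never tied. Each pair has at most two candidates: its best route with no arc of $X$, and its best route with one. The second overtakes the first at most once, at the time $\tau=l\cdot z$, where $z$ is the second route minus the first. By independence, all pairs tied at the same time have the same integer vector $z$.

Among these pairs choose $(u,v)$ so that its tied routes $P$ and $Q$ have the fewest arcs in total. If $P$ and $Q$ shared an intermediate node, their parts before that node or after it would give a smaller tied pair. Hence they share only $u$ and $v$, and $z=Q-P$. The old route of any other tied pair contains every arc of $P$. It therefore contains $P$ as a subroute, and the new route replaces $P$ with $Q$. Each time of tie thus produces one switch. Q.E.D.

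The condition on $X$ holds automatically if $X$ is a single arc. Notice also that an entry which is the same before and after a discount does not change during it.

## IV. EAR MATRICES

Throughout this section the network is strongly connected, and a root node $h$ is fixed.

### A. Definition

An *ear decomposition* is a partition of the arcs into *ears* $E_1,E_2,\ldots$ with the following property. Let $S_0=\{h\}$, and let $S_i$ consist of $S_{i-1}$ and the nodes of $E_i$. Then $E_i$ is a directed path or cycle that starts and ends in $S_{i-1}$, and its other nodes, called *inner*, lie outside $S_{i-1}$. An ear may be a single arc. The first $i$ ears form a strongly connected network on $S_i$.

Each node $v\ne h$ is inner in exactly one ear. Let $\operatorname{in}(v)$ and $\operatorname{out}(v)$ be the arcs of that ear entering and leaving $v$. The arcs $\operatorname{in}(v)$ form a spanning tree $B$ directed away from $h$. The arcs outside $B$ are exactly the last arcs of the ears, and each $S_i$ contains all ancestors of its nodes.

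Lengths *fit* the decomposition if they are nonnegative and each ear is strictly longer than all earlier ears together. In particular, the first ear must have positive length.

**Fact 2:** Lengths that fit an ear decomposition are regular, and their matrix is

$$RM(s,t)=\begin{cases}\text{the first arc of the path in } B \text{ from } s \text{ to } t, & \text{if } t \text{ is a descendant of } s,\\ \operatorname{out}(s), & \text{otherwise.}\end{cases} \tag{2}$$

**Proof:** We use induction on $i$, working in the network formed by the first $i$ ears. In this network each inner node of $E_i$ has one entering arc and one leaving arc. If a cycle, or a route between nodes of $S_{i-1}$, uses an arc of $E_i$, it therefore contains all of $E_i$. It follows that cycles have positive length and that shortest routes between nodes of $S_{i-1}$ avoid $E_i$.

If $s$ is inner in $E_i$, its only leaving arc is $\operatorname{out}(s)$, which agrees with both cases of (2).

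Finally, let $s\in S_{i-1}$ and let $t$ be inner in $E_i$. Every route from $s$ to $t$ goes to the starting node $b$ of $E_i$ and then follows $E_i$. If $s=b$, this gives (2). Otherwise a shortest route begins with $RM(s,b)$, and $t$ is a descendant of $s$ exactly when $b$ is. In all cases the first arc is unique, and hence so is the route. Q.E.D.

We call (2) an *ear matrix*.

### B. Reaching an Ear Matrix

**Fact 3:** Every matrix is joined to an ear matrix by a sequence of switches in which each route changes at most once.

**Proof:** Take regular lengths for the given matrix, with distances $d$, and let $B$ be the tree of shortest routes from $h$. Add $d(h,x)-d(h,y)$ to the length of each arc $(x,y)$. The resulting lengths $l^0$ are zero on $B$ and positive elsewhere. After a small perturbation, the positive lengths are rationally independent.

Put $S_0=\{h\}$. As long as $S_{i-1}$ does not contain every node, let $X_i$ be the set of arcs entering $S_{i-1}$ from outside. Let $e_i$ be the shortest arc of $X_i$ under $l^{i-1}$, and put

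$$l^i=l^{i-1}-l^{i-1}(e_i)\,\mathbf 1_{X_i}.$$

Let $E_i$ be the path in $B$ from $S_{i-1}$ to the tail of $e_i$, followed by $e_i$, and add its nodes to $S_{i-1}$ to obtain $S_i$.

The set $X_i$ contains no arc of $B$ and none of $e_1,\ldots,e_{i-1}$. By induction, $e_i$ is unique, $l^i$ vanishes on $B\cup\{e_1,\ldots,e_i\}$, and the other components of $l^i$ are positive and rationally independent.

The lengths $l^i$ give the ears length zero, so we stop each discount slightly early. For a sufficiently small $\epsilon>0$, put

$$L^i=l^i+\epsilon\sum_{j=1}^{i}3^j\,\mathbf 1_{X_j}.$$

Then $L^0=l^0$, and $L^i$ is obtained from $L^{i-1}$ by a discount of $X_i$. For $j\le i$, the length of $E_j$ is that of $e_j$, and

$$3^j\epsilon\le L^i(E_j)<\tfrac32\,3^j\epsilon,\qquad \sum_{p<j}L^i(E_p)<3^j\epsilon. \tag{3}$$

We check that $L^i$ is regular. It is admissible because it is zero on $B$ and positive elsewhere. Two distinct routes with the same ends differ in some arc outside $B$, since a tree supports no nonzero circulation. If they differ in an arc outside $B\cup\{e_1,\ldots,e_i\}$, their lengths differ under $l^i$ by independence, and hence under $L^i$ for small $\epsilon$. Otherwise they contain different subsets of $\{e_1,\ldots,e_i\}$, and their lengths differ by (3).

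During the $i$th discount, every arc of $X_i$ has length at least $3^i\epsilon$. By (3), any two nodes of $S_{i-1}$ are joined by a route shorter than this. Thus no shortest route uses an arc of $X_i$ after visiting $S_{i-1}$, and Fact 1 applies.

A route that meets $S_{i-1}$ does not change in this discount. If it starts in $S_{i-1}$, it cannot acquire an arc of $X_i$, and if it starts outside, it already has one. On the other hand, a route that does change meets $S_{i-1}$ afterwards. Since the sets $S_i$ increase, it never changes again.

When the ears cover all nodes, each remaining arc is longer than all of these ears together, provided that $\epsilon$ is small. Such arcs lie on no shortest route. We append them as one-arc ears and lengthen them until the lengths fit, which does not alter the matrix. Q.E.D.

### C. Two Operations

*Promotion:* Let $e$ be the last arc of $E_j$, and let $i\le j$ be such that the head of $e$ lies in $S_{i-1}$. Let $E$ be the path in $B$ from $S_{i-1}$ to the tail of $e$, followed by $e$. If the tail lies in $S_{i-1}$, then $E$ consists of $e$ alone. To *promote $e$ to position $i$* is to insert $E$ after $E_{i-1}$ and delete its arcs from the later ears.

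The ear $E_j$ disappears. Every other later ear loses at most an initial part and keeps its last arc, because its inner nodes lie on a descending path of $B$. The result is again an ear decomposition. The tree is unchanged, and $\operatorname{out}(s)$ changes only at inner nodes $s$ of $E$, where it becomes the arc of $E$ leaving $s$.

*Exchange:* Suppose that $E_{i+1}$ ends with an arc $e$ at an inner node $v$ of $E_i$. Suppose also that its starting node $b$ either lies in $S_{i-1}$ or is an inner node of $E_i$ preceding $v$. Let $P$ be the part of $E_i$ that ends at $v$ and begins at the start of $E_i$ in the first case, or at $b$ in the second. The *exchange* substitutes $E_{i+1}$ for $P$ in the $i$th ear, and makes $P$ the $(i+1)$st ear.

This too gives an ear decomposition. The arc $\operatorname{in}(v)$ becomes $e$. In the second case, $\operatorname{out}(b)$ becomes the first arc of the old $E_{i+1}$. No other value of $\operatorname{in}$ or $\operatorname{out}$ changes.

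**Fact 4:** The ear matrices before and after a promotion or an exchange are joined by a sequence of switches in which each route changes at most once.

**Proof:** Give length $4^p$ to the last arc of $E_p$, for every $p$, and length zero to the arcs of $B$. These lengths fit the old decomposition.

For a promotion, discount $e$ until its length is $4^i/2$. Since $\sum_{q<p}4^q<4^p/3$, the resulting lengths fit the new decomposition.

For an exchange, start instead with length $2\cdot4^i$ on the last arc of $P$, the other lengths being as above. Then $E_i$ has length $3\cdot4^i$, and the lengths still fit. Discount $e$ until its length is zero. The new ears in positions $i$ and $i+1$ have lengths $4^i$ and $2\cdot4^i$, so the resulting lengths fit the new decomposition.

In both cases a single arc is discounted, and Facts 1 and 2 apply. Q.E.D.

### D. From One Ear Matrix to Another

**Fact 5:** Consider two ear decompositions with root $h$. Let $B^*$ be the tree of the second, and let $c(s)$ be the number of children of $s$ in $B^*$. The two ear matrices are joined by a sequence of switches in which each entry $RM(s,t)$ changes at most $c(s)+3$ times.

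**Proof:** By Fact 4 it suffices to count the changes of (2) under a sequence of promotions and exchanges.

*Step 1—Correcting the Tree:* Take the nodes $v\ne h$ in depth-first preorder of $B^*$, with one round for each. At the start of the round for $v$, every earlier node other than $h$ will have the same entering arc in the current tree $B$ as in $B^*$. Let $Q_v$ be the path in $B^*$ from $h$ to $v$, and let $e$ be its last arc. All other arcs of $Q_v$ already belong to $B$.

If $\operatorname{in}(v)=e$, do nothing. Otherwise let $v$ be inner in $E_i$. The arc $e$ is outside $B$ and ends at $v$, so it is the last arc of an ear $E_j$ with $j>i$. Promote $e$ to position $i+1$. The new $E_{i+1}$ is a final part of $Q_v$. Its starting node is neither $v$ nor a descendant of $v$ in $B$, because that node and all its ancestors precede $v$ in the preorder. An exchange is therefore possible, and it makes $\operatorname{in}(v)=e$.

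The round moves the subtree of $B$ rooted at $v$ to the end of $Q_v$. It changes $\operatorname{out}(s)$ only if $s$ precedes $v$ on $Q_v$, and then only to the arc of $Q_v$ leaving $s$. By (2), its effect on a fixed entry $RM(s,t)$ is of one of two kinds.

1) If $s$ precedes $v$ on $Q_v$, every change sets the entry to the arc of $Q_v$ leaving $s$.
2) Otherwise $\operatorname{out}(s)$ is unchanged, and $s$ acquires no new descendants. The entry can change only when $t$ ceases to be a descendant of $s$.

For a fixed $s$, the rounds of the first kind are consecutive, because the order is depth-first. They form $c(s)$ blocks, one for each child of $s$ in $B^*$. Within a block, the arc of $Q_v$ leaving $s$ is always the same, so the entry changes at most once. The rounds of the second kind form at most two intervals, and the entry changes at most once in each. Step 1 thus causes at most $c(s)+2$ changes.

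*Step 2—Correcting the Ears:* Now $B=B^*$. Let $E_1^*,E_2^*,\ldots$ be the ears of the second decomposition. For $i=1,2,\ldots$, promote the last arc of $E_i^*$ to position $i$. If the first $i-1$ ears are already correct, this promotion is permitted, and the ear it inserts is $E_i^*$.

The tree stays fixed. The arc $\operatorname{out}(s)$ can change only for the one index $i$ such that $s$ is inner in $E_i^*$. By (2), each entry changes at most once more. Q.E.D.

## V. THE DISTANCE BETWEEN EXTREMAL FLOWS

**Theorem 1:** Any two shortest route matrices of a directed network with $n$ nodes are joined by a sequence of switches that satisfies the following bounds. Here $\delta(s)$ is the number of arcs leaving $s$.

| Network | Changes of each entry $RM(s,t)$ | Total changes in each column |
|---|---|---|
| acyclic | $\le 2$ | $\le 2(n-1)$ |
| strongly connected | $\le\delta(s)+5$ | $\le 6(n-1)$ |
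| arbitrary | $\le\delta(s)+7$ | $\le 8(n-1)$ |

**Proof:** First let the network be strongly connected. Apply Fact 3 to both matrices, with the same root, and join the two ear matrices by Fact 5. Since switches are reversible, this gives a sequence in which $RM(s,t)$ changes at most $c(s)+5$ times. The bounds follow from $c(s)\le\delta(s)$ and $\sum_s c(s)=n-1$.

In an arbitrary network, let $b_1,\ldots,b_g$ be the arcs joining different strong components. List them according to a topological order of the components containing their tails. These arcs lie on no cycle, so discounting them preserves admissibility.

Take regular lengths $l$ for one of the given matrices. By scaling and perturbation, assume that $\sum_a|l(a)|<1$ and that the lengths, together with the number 1, are rationally independent. For $j=1,\ldots,g$, discount $b_j$ by $2^{g-j}$. The lengths are regular after every discount, so Fact 1 applies. After the $j$th discount, routes with the same ends are compared first by whether they contain $b_1$, then by whether they contain $b_2$, and so on up to $b_j$. Only then are they compared by $l$.

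Routes within one component are unaffected. For a pair $(s,t)$ in different components, let $b$ be the first arc of the list that lies on some route from $s$ to $t$. By the choice of order, $b$ leaves the component of $s$. The route of the pair does not change before $b$ is discounted. Afterwards it always begins with the shortest route from $s$ to the tail of $b$, followed by $b$. Thus $RM(s,t)$ changes at most once.

At the end, the arcs $b_j$ on each route do not depend on $l$. Apply the same procedure to the other matrix. The two resulting routings differ only inside the strong components.

Now take any admissible lengths inside the components, scaled so that their absolute values sum to less than 1, and give $b_j$ the length $-2^{g-j}$. The shortest routes consist of the prescribed arcs $b_j$, joined by shortest routes inside the components. A route crosses each component at most once. Hence a switch inside a component is also a switch of the whole network.

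We may therefore treat the components one at a time, using the strongly connected case. During this process, $RM(s,t)$ is either constant or equal to one fixed entry in row $s$ of the matrix of the component of $s$. It changes at most $c(s)+5$ times, where $c(s)$ refers to the tree used in that component. Adding the two changes counted above gives $c(s)+7$, and $\sum_s c(s)\le n-1$.

In an acyclic network the components are single nodes, so only those two changes occur. Q.E.D.

For example, consider a connected network of full-duplex lines with at most four lines per node. No table entry has to be rewritten more than nine times, however large the network is.

**Theorem 2:** In a directed network with $n$ nodes and $k$ destinations, any two extremal flows are joined by a path of at most $8k(n-1)$ edges of $F_a$, all of whose vertices are extremal flows. For all $n\ge3$ and $1\le k\le n$, there is an example in which $k(n-1)$ edges are necessary.

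**Proof:** Use the sequence of Theorem 1. A switch that changes the flow traverses an edge of $F_a$, and it changes an entry in the column of some destination. There are at most $8k(n-1)$ such switches.

For the lower bound, take a ring with arcs in both directions. Choose $k$ destinations and let every other node have a positive requirement to each of them. Each of these $k(n-1)$ pairs has exactly two routes, so (1) is a sum of $k(n-1)$ segments. No two of the segments are parallel, because the clockwise arcs of a direction determine its pair. Consequently each edge of $F_a$ changes the route of exactly one pair.

Sending everything clockwise is an extremal flow: take clockwise lengths 1 and counterclockwise lengths $n$. By symmetry, sending everything counterclockwise is also an extremal flow. These two flows differ in all $k(n-1)$ pairs. Q.E.D.

By reversing all arcs, we may also take $k$ to be the number of sources.

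## VI. THE NUMBER OF EXTREMAL FLOWS

Let $N(n,m,k)$ be the largest number of extremal flows in a network with at most $n$ nodes, $m$ arcs, and $k$ destinations.

**Theorem 3:** Let $n\ge12$, $1\le k\le n$, and $n\le m\le kn$, and put $\rho=kn/m$. Then

$$(1+\rho/12)^{m/24}\le N(n,m,k)\le(3\rho)^{6m}.$$

In particular, $\log N(n,m,k)=\Theta(m\log 2\rho)$.

**Proof:** *Upper Bound:* By adding isolated nodes, assume that there are exactly $n$ nodes. Consider all pairs $(s,t)$ in which $t$ is a destination; there are at most $kn$. Their entries determine the extremal flow, so it suffices to encode these entries.

Fix a matrix and let $H=\lceil m/k\rceil\le n$. Given a set $Z$ of $H$ nodes, cut the route of each pair at the first node $z_{st}$ after $s$ that belongs to $Z\cup\{t\}$. Let $I_{st}$ be the part before the cut.

In any fixed ordering of the $n$ nodes, the first member of a uniformly random $Z$ has expected position $(n+1)/(H+1)\le n/H$. Hence $I_{st}$ has at most $n/H$ arcs in expectation. We can therefore choose $Z$ so that the parts $I_{st}$ have at most $kn^2/H\le m\rho^2$ arcs in total.

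The *record* of the matrix consists of $Z$ and the following counters:

1) for each arc $a$, the number $u(a)$ of parts $I_{st}$ containing $a$;
2) for each destination $t$ and each $z\in Z\setminus\{t\}$ from which $t$ is reachable, the number $w(z,t)$ of nodes $s$ with $z_{st}=z$.

We claim that the record determines the entries. Suppose that a second matrix, with parts $I'_{st}$ and cut nodes $z'_{st}$, has the same record. Let $l$ be regular lengths for the first matrix, with distances $d$. Then

$$\sum_{(s,t)}d(s,t)=\sum_a u(a)\,l(a)+\sum_{z,t}w(z,t)\,d(z,t)=\sum_{(s,t)}\bigl[l(I'_{st})+d(z'_{st},t)\bigr].$$

Each bracket is at least $d(s,t)$, so equality holds term by term. Thus $I'_{st}$ begins the unique shortest route from $s$ to $t$ under $l$, and the two entries agree.

There are at most $m+Hk\le3m$ counters, and their sum is at most $m\rho^2+kn\le2m\rho^2$. The number of records is therefore at most

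$$2^n\binom{\lfloor2m\rho^2\rfloor+3m}{3m}\le2^m\left(\frac{5e\rho^2}{3}\right)^{3m}\le(3\rho)^{6m}.$$

*Lower Bound:* Put $A=\lfloor n/6\rfloor$, $K=\min(k,A)$, and $D=\lceil m/(2n)\rceil$. Take $A$ sources, middle nodes $0,\ldots,D$, and $K$ further nodes as destinations, numbered $1,\ldots,K$. Join every source to every middle node, and every middle node to every destination. Each source sends one unit to each destination.

There are at most $n/3+k/2+2\le n$ nodes. Since $D\le m/n$, there are at most $(2m/n)(n/3)\le m$ arcs. The network is acyclic, so all lengths are admissible.

Give the arc from middle node $c$ to destination $j$ the length $-cj$. For each source separately, choose integers $0\le x_1\le\cdots\le x_D\le K$, and give its arc to middle node $c$ the length $\sum_{i=1}^{c}(x_i+\tfrac12)$.

The route to $j$ through $c$ exceeds the route through $c-1$ in length by $x_c+\tfrac12-j$. Hence the unique shortest route uses $c=|\{i:x_i<j\}|$. With $x_0=0$ and $x_{D+1}=K$, the flow from the source to $c$ is $x_{c+1}-x_c$. Different choices thus give different extremal flows, and their number is

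$$\binom{K+D}{D}^{A}\ge(1+K/D)^{DA}.$$

Finally, $A\ge n/12$, $K\ge k/12$, and $m/(2n)\le D\le m/n$. Therefore $K/D\ge\rho/12$ and $DA\ge m/24$. Q.E.D.

For $k=n$, the exponent runs from $\Theta(n\log n)$ when $m$ is proportional to $n$ up to the value $\Theta(n^2)$ of [8], [9].

## VII. AN EXTENSION

The extremal flows with positive weight in an optimal solution of [1] all have minimum cost under the marginal delays of that solution. They therefore lie in a common face of $F_a$. The path of Theorem 2 may leave this face, but a path of quadratic length exists inside it as well.

**Theorem 4:** Let $l^*$ be positive lengths on a directed network with $n$ nodes. Any two extremal flows minimizing $l^*\cdot f$ over $F_a$ are joined by a path of at most $2n(n-1)$ edges, all of whose vertices are extremal flows minimizing $l^*\cdot f$.

**Proof:** Let $w$ be regular lengths giving one of the two flows. Assume that $\sum_a|w(a)|<1$ and that the components of $w$, together with 1, are rationally independent. For small $\epsilon>0$, the lengths $l^*+\epsilon w$ are regular and give the same flow.

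List all arcs as $a_1,\ldots,a_m$, and discount them in turn, $a_j$ by $\epsilon2^{m-j}$. If $\epsilon$ is small enough, Fact 1 applies, and every route that occurs is shortest under $l^*$. As in Theorem 1, such routes are compared lexicographically by the arcs already discounted. The final matrix is therefore independent of $w$.

Consider a switch during the discount of $a_j$, with $(u,v)$, $P$, and $Q$ as in Section II-B. Then $P$ and $Q$ are the routes of $(u,v)$ before and after this discount, and $Q$ contains $a_j$. If an earlier arc of the list lay on some $l^*$-shortest route from $u$ to $v$, the earliest such arc would belong to both $P$ and $Q$. This is impossible, since they share no arc.

Thus $(u,v)$ determines $j$, and each pair plays this role in at most one switch. At most $n(n-1)$ switches lead from each of the two flows to the same final matrix. Q.E.D.

## VIII. CONCLUSION

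We have shown that the extremal flows of a network, although exponentially numerous in the worst case, are close together. The trees of all $k$ destinations can be transformed simultaneously, under common lengths, with only a constant factor more changes than the worst case for $k$ unrelated trees. The largest possible distance lies between $k(n-1)$ and $8k(n-1)$. For $n\le m\le kn$, the largest possible number of extremal flows is $2^{\Theta(m\log(2kn/m))}$.

The construction uses lengths of exponentially different sizes and treats the two directions of a line independently. It does not control the delay or the channel loads along the way. We do not know the best constant in Theorem 2, or whether the term $\delta(s)$ in Theorem 1 can be replaced by a constant.
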